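# The optimal finite-inventory bound for scratch games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scratch game is a bandit arm whose rewards are drawn without replacement from a finite list. Féraud and Urvoy bounded the expected number of plays of a suboptimal game with $N$ tickets and gap $\Delta$ by $8\log t/(\Delta^2+8\log t/N)$ plus a constant. We determine, to first order, the best possible bound of this kind. It is the number of draws at which a weighted Jensen–Shannon divergence, multiplied by $N$, reaches $\log t$. One deterministic policy achieves this bound for any number of games, without knowing the horizon. A matching lower bound holds for every policy when $N=t^{o(1)}$, under mild conditions on the list. In particular, the constant $8$ can be replaced by $1/2$ and by nothing smaller, and the natural Kullback–Leibler version of the formula above is false.

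**Keywords:** Multi-armed bandits, drawing without replacement, Jensen–Shannon divergence, lower bounds

## 1. Introduction

In a stochastic bandit problem, a player repeatedly picks one of $K$ arms and collects a random reward. A good policy rarely picks the inferior arms. In the scratch games of Féraud and Urvoy (2012), arm $i$ is a stock of $N_i$ tickets, each of which can be used once. The main theorem of that paper bounds the number $n_i(t)$ of plays that their policy UCBWR gives to a game with gap $\Delta_i(t)>0$. In the explicit form of their Corollary, it reads

$$E[n_i(t)]\le \frac{8\log t}{\Delta_i^2(t)+8\log t/N_i}+1+\frac{\pi^2}{3}.\tag{1}$$

The bound holds whatever the other games are, and the term in $1/N_i$ is the benefit of drawing without replacement. What is the smallest right-hand side that any policy can guarantee?

The question matters when exploration uses up a visible part of a game, as in a large portfolio of advertising campaigns that each yield a few dozen clicks. Classical bandit theory does not answer it, because it treats the stock as infinite.

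We introduce a quantity $n^\star$, defined by the large deviation rate of sampling without replacement, and prove two results.

- A new policy, JS-UCB, satisfies a bound smaller than (1) at every time. It also satisfies $E[n_i(t)]\le(1+o(1))\,n^\star$, with a finite-time remainder that does not depend on the other games (Theorem 1).
- No policy can guarantee less than $(1-o(1))\,n^\star$ for games with $t^{o(1)}$ tickets and few distinct values (Theorem 2 and Corollary 2). The policy need not be consistent, and it may know the list of the suboptimal game and the horizon.

The quantity $n^\star$ is at most the leading term of (1) with $8$ replaced by $1/2$. It is also at most the optimal leading term for independent rewards. It can be smaller than both by an arbitrarily large factor.

## 2. Related works

For independent rewards in $[0,1]$, a consistent policy plays a suboptimal arm at least $(1-o(1))\log t/\mathcal K_{\inf}$ times, where $\mathcal K_{\inf}$ is a minimal Kullback–Leibler divergence (Lai and Robbins, 1985; Burnetas and Katehakis, 1996). This rate is attained (Honda and Takemura, 2010; Cappé et al., 2013), even with a negative second-order term (Garivier et al., 2022). Our leading term is never larger. Our gain concerns games in which a fixed fraction of the tickets is explored, and we do not improve second-order terms for independent rewards.

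Limited lifetimes and budgets were studied by Chakrabarti et al. (2008) and Slivkins (2013), with independent draws. Dependent draws are the subject of Féraud and Urvoy (2012), the closest work to ours. Its sequel (Féraud and Urvoy, 2013) adds unknown starting dates, an adversarial algorithm and a Bayesian one. We know of no earlier lower bound for the finite-inventory term in (1).

The inequality of Serfling (1974), on which UCBWR rests, was refined by Bardenet and Maillard (2015). Waudby-Smith and Ramdas (2020) gave confidence sequences for the same setting. Shekhar and Ramdas (2026) studied fixed-sample confidence intervals through the large deviation rate, a dual form of it, and a comparison with Bernoulli sampling. We use these three ideas and do not claim them as new. The use of duality in bandit indices goes back to Honda and Takemura (2010). Hiding one population among many, as our lower bound does, is standard in sequential search (Malloy and Nowak, 2014).

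## 3. Problem setup: scratch games

Game $j\in\{1,\dots,K\}$ is a fixed list of $N_j$ numbers in $[0,1]$, with empirical law $\nu_j$ and mean $\mu_j$. Its tickets are revealed in a uniformly random order, independently of the other games. The player knows $K$ and the sizes $N_j$. At each round $t\le\sum_jN_j$, the player scratches the next ticket of a game that is not exhausted. The number of plays of game $j$ in rounds $1,\dots,t$ is $n_j(t)$.

The optimal static policy exhausts the games in decreasing order of their means. Let $o_j(t)$ be its number of plays of game $j$ up to round $t$, and let $\mu^*(t)$ be the mean of the game it plays at round $t$. Game $i$ is *suboptimal at time $t$* if $\Delta_i(t)=\mu^*(t)-\mu_i>0$.

Fix a list of $N$ tickets with law $\nu$ and mean $\mu$, and a level $\lambda\in(\mu,1)$. The best possible right-hand side for a theorem such as (1) is

$$V(\nu,N,\lambda,t)=\inf_{\text{policies}}\ \sup\ E[n_i(t)].$$

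The supremum is over all instances with $\mu^*(t)\ge\lambda$, with any number of games, and over all games $i$ that carry the given list. Policies may be randomized and may depend on $\nu,N,\lambda,t$.

Suppose that a fraction $p\in(0,1)$ of a game has been scratched and has shown the law $\nu$. The game can still have mean $\lambda$ if the law $R$ of the remaining tickets is good enough. The cost of such an uneven split is the weighted Jensen–Shannon divergence

$$I(p)=\inf_R\Big\{p\,\mathrm{KL}(\nu\|Q)+(1-p)\,\mathrm{KL}(R\|Q)\ :\ Q=p\nu+(1-p)R\text{ has mean at least }\lambda\Big\}.$$

Here $R$ ranges over laws on $[0,1]$, and $\inf\emptyset=+\infty$. For $L>0$, define

$$n^\star=n^\star(L)=N\sup\{p\in(0,1):\ N I(p)\le L\}.$$

We write $\mathrm{kl}$ for the divergence between Bernoulli laws, $\Delta=\lambda-\mu$, and $\mathcal K_{\inf}=\inf\{\mathrm{KL}(\nu\|Q):Q\text{ has mean at least }\lambda\}$.

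**Lemma 1.** *The law $R$ may be restricted to $\mathcal X=\operatorname{supp}\nu\cup\{1\}$. The ratio $I(p)/p$ is nondecreasing, so that*

$$NI(u/N)\le \frac{uL}{n^\star}\ \text{ for } 0<u<n^\star,\qquad NI(u/N)\ge \frac{uL}{n^\star}\ \text{ for } n^\star<u<N.\tag{2}$$

*Moreover,*

$$0<n^\star\le\min\Big\{\frac{L}{\mathcal K_{\inf}},\ \frac{2(1-\mu)L}{\Delta^2},\ \frac{L}{2\Delta^2+L/N},\ N\frac{1-\lambda}{1-\mu}\Big\}.\tag{3}$$

**Proof.** Mapping every point outside $\mathcal X$ to $1$ preserves $\nu$, does not lower the mean of $Q$, and does not increase either divergence.

Let $R$ be feasible at $p$, and let $p'<p$. Put $\alpha=\frac{p'(1-p)}{p(1-p')}$ and $R'=(1-\alpha)Q+\alpha R$. Then $p'\nu+(1-p')R'=Q$. By convexity, $(1-p')\mathrm{KL}(R'\|Q)\le\frac{p'}{p}(1-p)\mathrm{KL}(R\|Q)$. Hence $I(p')\le \frac{p'}pI(p)$, and (2) follows.

A feasible $R$ exists exactly when $p\le(1-\lambda)/(1-\mu)$. In that case $I(p)$ is at most the binary entropy of $p$. This gives $n^\star>0$ and the last bound in (3). The first two bounds follow from

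$$I(p)/p\ge\mathcal K_{\inf}\ge\mathrm{kl}(\mu,\lambda)=\int_\mu^\lambda\frac{z-\mu}{z(1-z)}\,dz\ge\frac{\Delta^2}{2(1-\mu)}.$$

Pinsker's inequality, applied to both divergences, gives $I(p)\ge2\Delta^2p/(1-p)$ and hence the third bound. ∎

For binary tickets, $R$ can be taken binary, and by convexity the mean constraint is active. For $p\le(1-\lambda)/(1-\mu)$ we get

$$I(p)=p\,\mathrm{kl}(\mu,\lambda)+(1-p)\,\mathrm{kl}\Big(\frac{\lambda-p\mu}{1-p},\lambda\Big).\tag{4}$$

## 4. An optimal bandit algorithm for scratch games

Below, $C$ and $c$ denote positive absolute constants that may change from line to line. We use four classical facts. In the first two, $X_1,\dots,X_n$ are drawn without replacement from a list of $N$ tickets with law $\nu$ and mean $\mu$, and $\hat\mu_n$ is their average.

- **Serfling (1974).** With $\tilde n=nN/(N-n+1)$ and $z>0$, each of $P(\hat\mu_n\ge\mu+z)$ and $P(\hat\mu_n\le\mu-z)$ is at most $e^{-2\tilde nz^2}$.
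- **Hoeffding (1963, Theorem 4).** For every real function $f$, $E\,e^{\sum_{a\le n}f(X_a)}\le(E_\nu e^{f})^n$.
- **Maclaurin's inequality.** If $e_m$ is the average, over all $m$-subsets of a list of nonnegative numbers, of their product, then $e_m^{1/m}$ is nonincreasing in $m$.
- **Kaas and Buhrman (1980).** If the mean of a binomial law is an integer, then it is also its median.

Our index inverts a family of tests of the hypothesis that a game has mean at least $\lambda\in(0,1)$. Put $y(x)=(1-x)/(1-\lambda)$. For $p\in(0,1)$ and $k,\ell\ge0$, define

$$w_{p,k,\ell}(x)=1+\frac1p\Big[\exp\Big(\frac{k+\ell\,(y(x)-1)}{N}\Big)-1\Big].$$

Call $(k,\ell)$ *admissible at $p$* if $e^{(k-\ell)/N}\ge1-p$. Then $w_{p,k,\ell}\ge0$ on $[0,1]$.

To keep the union bound cheap, we favour integers with few significant binary digits. For $v=2^ab$ with $b$ odd, let $\omega(v)=((a+1)b)^{-2}$, so that $\sum_v\omega(v)=\pi^4/48$. For every integer $v\ge1$ and every $\gamma\in(0,1)$, there is an integer $v'$ with

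$$(1-\gamma)v\le v'\le v,\qquad \log\frac1{\omega(v')}\le2\log\frac{2(1+\log_2v)}{\gamma}.\tag{5}$$

Indeed, take $v'=v$ if $\gamma v<1$. Otherwise, round $v$ down to a multiple of the largest power of two not exceeding $\gamma v$.

With $\kappa_n=1/(1-n^{-1/2})$, the test statistics are

$$T_{n,k,\ell}(\lambda)=\frac{\omega(n)\,\omega(\ell)}{k^2}\,e^{-\kappa_n(k+1)}\prod_{a=1}^nw_{n/N,k,\ell}(X_a),\qquad S_n(\lambda)=\frac{e^{2\tilde n(\lambda-\hat\mu_n)_+^2}}{n(n+1)}.$$

The first is defined for integers $2\le n<N$ and $k,\ell\ge1$ admissible at $n/N$. The second is defined for $1\le n\le N$, and serves only to dominate (1) at small times.

Let $W_j(m,\lambda)$ be the supremum of all these statistics for game $j$ with $n\le m$, and let $W_j(0,\lambda)=0$. The index of game $j$ at round $s$ is

$$B_j(s)=\inf\{\lambda\in(0,1):W_j(n_j(s-1),\lambda)>H_j(s)\},\qquad H_j(s)=64\min\{s\log^2(es),\,KN_j\},$$

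where $\inf\emptyset=1$. Each statistic is continuous and nondecreasing in $\lambda$. So for $\lambda\in(0,1)$, we have $B_j(s)<\lambda$ exactly when $W_j(n_j(s-1),\lambda)>H_j(s)$.

> For $s=1,2,\dots$
> - compute $B_j(s)$ for every game that still has tickets;
> - select the largest index, breaking ties by the smallest $j$;
> - scratch one ticket of that game and record its value.

*Figure 1: The JS-UCB policy.*

The index rarely falls below the true mean.

**Lemma 2.** *If $\lambda\le\mu_j$ and $H\ge1$, then $P(W_j(N_j,\lambda)>H)\le8/H$.*

**Proof.** Fix $(n,k,\ell)$, and write $N=N_j$, $p=n/N$ and $w=w_{p,k,\ell}$. Let $e_m=E\prod_{a\le m}w(X_a)$, and let $M$ be binomial with parameters $N$ and $p$. The average of $y$ over the list is at most $1$, so

$$E[e_M]=\prod_{x\text{ in the list}}\big(1-p+p\,w(x)\big)\le e^k.$$

We have $P(M\le n)\ge1/2$ and $E(n-M)_+=\frac12E|M-n|\le\sqrt n/2$. Thus $E[M\mid M\le n]\ge n-\sqrt n$. If $e_n\ge1$, the inequalities of Maclaurin and Jensen give

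$$e^k\ge\tfrac12E\big[e_n^{M/n}\mid M\le n\big]\ge\tfrac12e_n^{1/\kappa_n}.$$

So in all cases $e_n\le e^{\kappa_n(k+1)}$. By Markov's inequality, some $T_{n,k,\ell}$ exceeds $H$ with probability at most $(\pi^4/48)^2(\pi^2/6)/H<7/H$. By Serfling's inequality, $P(S_n>H)\le1/(n(n+1)H)$, and these terms sum to at most $1/H$. ∎

**Theorem 1.** *Run JS-UCB on any $K\ge2$ scratch games, and let game $i$ be suboptimal at time $t$.*

*(a) We have*

$$E[n_i(t)]\le\frac{7\log t}{\Delta_i^2(t)+7\log t/N_i}+4.$$

*(b) Let $\lambda<1$ satisfy $\mu_i<\lambda\le\mu^*(t)$, and let $L\ge\max\{1,\log\min(t,KN_i)\}$. Let $n^\star=n^\star(L)$ be computed from $\nu_i$, $N_i$ and $\lambda$. Then*

$$E[n_i(t)]\le n^\star+\frac{C}{1-\mu_i}\Big(n^\star\,\frac{\log(eL)}{L^{1/3}}+(1+n^\star)^{2/3}\Big).$$

Part (a) is smaller than (1) on every instance. In part (b), one may always take $L=\log t$ for $t\ge3$. If $\mu_i$ stays away from $1$, the remainder is $o(n^\star)$ as soon as $L$ and $n^\star$ tend to infinity, however small the gap is.

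**Proof.** Fix $\lambda$ as in (b). Write $N,\nu,\mu$ for $N_i,\nu_i,\mu_i$, and $\Delta=\lambda-\mu$.

*Step 1: reduction to one game.* Let $\tau=\min\{m:W_i(m,\lambda)>H_i(t)\}$, with $\min\emptyset=\infty$. We show that

$$E[n_i(t)]\le E[\min(\tau,N,t)]+1.\tag{6}$$

Call a round $s\le t$ *bad* if every game that still has tickets has index below $\lambda$. After its first $\tau$ plays, game $i$ can be played only in bad rounds. It suffices to show that the expected number of bad rounds is at most $1$.

Put $h(s)=s\log^2(es)$ and

$$U_s=\sum_jo_j(t)\,\mathbf 1\{W_j(N_j,\lambda)>H_j(s)\}.$$

This is nonincreasing in $s$. Every game with $o_j(t)>0$ has mean at least $\lambda$, so Lemma 2 gives

$$E[U_s]\le\frac18\sum_jo_j(t)\Big(\frac1{h(s)}+\frac1{KN_j}\Big)\le\frac18\Big(\frac t{h(s)}+1\Big).$$

If round $s$ is bad, every game whose indicator in $U_s$ is zero is already exhausted. Hence $s-1\ge t-U_s$.

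Apply this to the first bad round after $t/2$. The number of bad rounds after $t/2$ is then at most $U_{\lfloor t/2\rfloor+1}$, whose expectation is at most $3/8$. A round $s\le t/2$ is bad with probability at most $P(U_s\ge t/2)\le\frac14(1/h(s)+1/t)$. Since $\sum_s1/h(s)\le2$, these probabilities sum to at most $5/8$. This proves (6).

*Step 2: proof of (a).* We may assume $t\ge5$. Let $u=7\log t/\Delta^2$ and $n=\lceil u(N+1)/(N+u)\rceil$, so that $n\le uN/(N+u)+2$.

Suppose $n<\min(N,t)$. Then $\tilde n\ge u$, and by Serfling's inequality, with probability at least $1-1/t$,

$$2\tilde n(\lambda-\hat\mu_n)_+^2\ge(\sqrt{14}-1)^2\log t>7\log t.$$

Since $n(n+1)H_i(t)\le64t^3\log^2(et)\le t^7$, this event implies $\tau\le n$. Hence $E[\min(\tau,N,t)]\le n+1$, which also holds trivially when $n\ge\min(N,t)$. Apply (6) and let $\lambda$ increase to $\mu^*(t)$.

*Step 3: duality with slack.* We claim that for $p\in(0,1)$ and $\rho\ge1$,

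$$\sup_{k,\ell}\big\{Np\,E_\nu[\log w_{p,k,\ell}]-\rho k\big\}\ge\rho NI(p/\rho),\tag{7}$$

where the supremum is over real $k,\ell\ge0$ admissible at $p$.

For a nonnegative measure $b$ on the finite set $\mathcal X$, put $M=p\nu+b$ and

$$\Phi(b)=\sum_x\Big[p\nu_x\log\frac{\nu_x}{M_x}+b_x\log\frac{b_x}{(1-p)M_x}\Big].$$

This is the relative entropy of $(p\nu,b)$ with respect to $(pM,(1-p)M)$. It is convex, continuous and nonnegative. Consider minimizing $\Phi$ subject to

$$\sum_xM_x\le\rho,\qquad\sum_xM_x(y(x)-1)\le0.$$

Let $b$ be feasible and put $\sigma=\sum_xM_x$. Since $E_\nu y>1$, we have $b\neq0$ and $\sigma>p$. Put $p'=p/\sigma$, $Q=M/\sigma$ and $R=b/(\sigma-p)$. Then $Q=p'\nu+(1-p')R$ has mean at least $\lambda$, and

$$\Phi(b)=\sigma\big[p'\mathrm{KL}(\nu\|Q)+(1-p')\mathrm{KL}(R\|Q)+\mathrm{kl}(p',p)\big]\ge\sigma I(p/\sigma)\ge\rho I(p/\rho).$$

The last inequality uses Lemma 1.

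As a function of the right-hand sides of the two constraints, the minimal value is convex and proper. It is lower semicontinuous, because the first constraint confines $b$ to a compact set. It therefore equals its biconjugate, so there is no duality gap, even when the value is $+\infty$.

Take multipliers $k/N$ and $\ell/N$, and put $g(x)=(k+\ell(y(x)-1))/N$. The Lagrangian is $\Phi(b)+\sum_xM_xg(x)-\rho k/N$, and it separates over $x$.

- If $\nu_x>0$ and $e^{g(x)}>1-p$, the term at $x$ is minimized at $b_x/M_x=(1-p)e^{-g(x)}$, with value $p\nu_x\log w_{p,k,\ell}(x)$.
- If $\nu_x>0$ and $e^{g(x)}\le1-p$, its infimum is $-\infty$.
- If $x=1$ and $\nu_x=0$, its infimum is $0$ when $(k,\ell)$ is admissible, and $-\infty$ otherwise.

Multiplying by $N$ proves (7).

*Step 4: choice of a test.* Fix $\gamma\in(0,1/20]$ and put $q=1-\gamma$. With an absolute constant $C_1$ fixed below, set

$$v_0=\max\Big\{q^{-6}n^\star\Big(1+\frac{C_1\log(L/\gamma)}{L}\Big),\ \frac2{\gamma^2}\Big\}.$$

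Let $v$ be an integer with $v_0\le v<\min(N,t)$. Note that $v\le e^L$. Round $v$ to $n$ by (5), and put $p=n/N$. Then $n\ge\gamma^{-2}$ and $q^5n>n^\star$.

Apply (7) at the rate $qp$ with $\rho=q^{-4}$. By (2), its right-hand side is at least $qnL/n^\star$. So there is a real pair $(k_0,\ell_0)$, admissible at $qp$, with

$$qn\,E_\nu[\log w_{qp,k_0,\ell_0}]\ge q^{-4}k_0+q^2nL/n^\star.$$

Let $\ell_1=\lfloor\ell_0\rfloor+1$. Round it by (5) to $\ell=\beta\ell_1$, where $\beta\in[q,1]$. Put $k=\lceil\beta(k_0+1)\rceil\le k_0+2$. For all $y\ge0$,

$$k+\ell(y-1)\ge\beta\big(k_0+\ell_0(y-1)\big).$$

Taking $y=0$ shows that $(k,\ell)$ is admissible at $qp$, and hence at $p$. The map $g\mapsto\log(1+(e^g-1)/(qp))$ is increasing, concave and zero at $0$. With $f_0=\log w_{qp,k,\ell}$, we obtain $f_0\ge\beta\log w_{qp,k_0,\ell_0}$, and so

$$D:=qn\,E_\nu[f_0]\ge q^{-3}k_0+q^3nL/n^\star.\tag{8}$$

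Let $f=\log w_{p,k,\ell}$. We have $\tau\le v$ whenever $\sum_{a\le n}f(X_a)$ exceeds

$$\Theta=\log H_i(t)+\kappa_n(k+1)+2\log k+\log\frac1{\omega(n)}+\log\frac1{\omega(\ell)}.$$

Here $\log H_i(t)\le L+2\log(1+L)+\log64$ and $\kappa_n\le1/q$. Admissibility gives $\ell_0\le k_0-N\log(1-qp)\le k_0+n/\gamma$, so $\ell_1\le(k_0+2)e^L/\gamma$. By (5),

$$\Theta\le L+\frac{k_0}q+C\log(k_0+2)+C\log\frac L\gamma\le L+q^{-2}k_0+C_1\log\frac L\gamma.$$

The second inequality fixes $C_1$. It uses $C\log z\le\gamma z+C\log(C/\gamma)$ and $q^{-1}+\gamma\le q^{-2}$. By (8) and the choice of $v_0$, we conclude that $\Theta\le qD$.

*Step 5: the test rejects with high probability.* Let $\chi(z)=e^{-z}-1+z$. For $z>\log\gamma$,

$$z-q\log\frac{e^z-\gamma}{q}\ge\gamma\chi(z).$$

Indeed, both sides vanish at $0$, and their derivatives are $\gamma(1-e^{-z})/(1-\gamma e^{-z})$ and $\gamma(1-e^{-z})$. The derivative of their difference thus has the sign of $z$.

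Put $\bar f=E_\nu f$. Since $e^f=\gamma+qe^{f_0}$, this inequality gives

$$\gamma E_\nu[\chi(f)]\le\bar f-D/n.\tag{9}$$

In particular $D\le n\bar f$.

The function $f$ is decreasing and concave on $[0,1]$, and $f(1)\ge\log\gamma$. Its maximum $F=f(0)>0$ therefore satisfies

$$(1-\mu)F\le\bar f+\log(1/\gamma).\tag{10}$$

Let $\theta=\gamma/(2+F)$. For all $z\le F$ we have $\chi(\theta z)\le\frac{\theta\gamma}2\chi(z)$. For $z\le0$, this follows from $\chi(\theta z)\le\theta^2\chi(z)$. For $0\le z\le F$, it follows from $z^2/(2+z)\le\chi(z)\le z^2/2$. Using (9),

$$E_\nu e^{-\theta f}=1-\theta\bar f+E_\nu[\chi(\theta f)]\le\exp\Big(-\frac\theta2\big(\bar f+D/n\big)\Big).$$

Since $\Theta\le qD\le(D+qn\bar f)/2$, the inequalities of Markov and Hoeffding give

$$P(\tau>v)\le\exp\Big(\theta\Theta-\frac\theta2(n\bar f+D)\Big)\le\exp\Big(-\frac{\gamma^2n\bar f}{2(2+F)}\Big).$$

By (10), $2+F\le(\bar f+2\log(1/\gamma))/(1-\mu)$. By (8) and (9), $\bar f\ge q^3L/n^\star$. Therefore

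$$P(\tau>v)\le\exp\Big(-c\,\gamma^2(1-\mu)\,v\,\min\Big\{\frac{L}{n^\star\log(1/\gamma)},\,1\Big\}\Big).$$

*Step 6: summation.* Summing $P(\tau>v)$ over $0\le v<\min(N,t)$ gives

$$E[\min(\tau,N,t)]\le v_0+1+\frac{C}{\gamma^2(1-\mu)}\Big(\frac{n^\star\log(1/\gamma)}L+1\Big).$$

Take $\gamma=\frac1{20}\min(L,1+n^\star)^{-1/3}$. Then

$$\gamma n^\star\le n^\star L^{-1/3}+(1+n^\star)^{2/3},\qquad\gamma^{-2}=400\min(L,1+n^\star)^{2/3},\qquad\log(L/\gamma)\le C\log(eL).$$

Together with $q^{-6}\le1+C\gamma$ and (6), this proves (b). ∎

**Corollary 1.** *There is a sequence $\varepsilon_t\to0$, depending only on $t$, such that for every instance, every $t\ge3$ and every suboptimal game, JS-UCB satisfies*

$$E[n_i(t)]\le(1+\varepsilon_t)\,\frac{\frac12\log t}{\Delta_i^2(t)+\frac12\log t/N_i}.$$

This is (1) with $8$ replaced by $1/2$, uniformly over means, gaps, inventories and the number of games.

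**Proof.** Take $L=\log t$, $u=L/(2\Delta^2)$ and $\phi=uN/(u+N)$. By (3), $n^\star\le\phi$ and $n^\star\le4(1-\mu)u$. Since $1-\mu\ge\Delta$, the remainder in Theorem 1(b) is at most $\delta u$, where $\delta=CL^{-1/3}\log(eL)$.

If $u\le N/\sqrt\delta$, then $\delta u=\delta(1+u/N)\phi\le(\delta+\sqrt\delta)\phi$. Otherwise $n_i(t)\le N=(1+N/u)\phi\le(1+\sqrt\delta)\phi$. Take $\varepsilon_t=\delta+\sqrt\delta$ and let $\lambda$ increase to $\mu^*(t)$. ∎

## 5. Optimality results

### 5.1. A lower bound for every policy

Fix a list of $N\ge2$ tickets with law $\nu$ and mean $\mu<\lambda<1$. Let $r$ be its number of distinct values, and let $\nu_{\min}$ be the smallest of their frequencies.

**Theorem 2.** *There is an absolute constant $C_2$ with the following property. Let $\epsilon\in(0,1/4)$ and $u\in(0,N)$ satisfy*

$$NI(u/N)+C_2\,r(\log N+\epsilon^{-2})\le\log t,\qquad u\,\nu_{\min}\ge C_2\,r\,\epsilon^{-3}.\tag{11}$$

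*Then $V(\nu,N,\lambda,t)\ge(1-4\epsilon)u$.*

The proof hides the given list among about $t/N$ good games of the same size. Many of them imitate it for almost $u$ draws, and the player cannot afford to abandon them all.

**Proof.** *Step 1: the good list.* Choose a feasible law $R$ on $\mathcal X$ whose cost is within $1/N$ of $I(u/N)$, and let $Q$ be the corresponding mixture. Define a list $b$ of $N$ tickets by the counts $b_x=\lfloor NQ_x\rfloor$ for $x\ne1$, all other tickets having value $1$. Its mean is at least $\lambda$.

Put $a_x=\lfloor u\nu_x\rfloor\le b_x$ and $m=\sum_xa_x\in[u-r,u]$. Let $\mathsf h$ be the binary entropy, and recall that

$$\frac{e^{k\mathsf h(j/k)}}{k+1}\le\binom kj\le e^{k\mathsf h(j/k)}.$$

The first $m$ draws from $b$ have counts $a$ with probability $\pi=\prod_x\binom{b_x}{a_x}/\binom Nm$. Hence

$$\log\frac1\pi\le(r+1)\log(N+1)+\Big[N\mathsf h(m/N)-\sum_xb_x\mathsf h(a_x/b_x)\Big].$$

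With the unrounded values $u$, $u\nu_x$ and $NQ_x$, the bracket equals $N$ times the cost of $R$. The bracket is a signed sum of $O(r)$ terms $z\log z$ with $z\in[0,N]$, and rounding moves their arguments by $O(r)$ in total. On $[0,N]$ we have $|z\log z-z'\log z'|\le(1+|z-z'|)(1+\log N)$. It follows that

$$\log(1/\pi)\le NI(u/N)+Cr\log N.\tag{12}$$

*Step 2: the good list can imitate the given one.* Let $n=\lfloor(1-\epsilon)m\rfloor$ and $\alpha=n/m$. If $C_2$ is large enough, (11) gives $n\ge(1-2\epsilon)u$ and $1/2\le\alpha\le1-\epsilon$. It also gives $a_x\ge\max\{u\nu_x/2,\,6r\epsilon^{-3}\}$ on the support of $\nu$.

Let $Z_x$ count the value $x$ in the first $n$ draws from the given list. It has mean $n\nu_x$ and variance at most $n\nu_x$. Also $|n\nu_x-\alpha a_x|\le1+r\nu_x$. Therefore

$$\Gamma(Z)=\sum_{x\in\operatorname{supp}\nu}\frac{(Z_x-\alpha a_x)^2}{a_x}\quad\text{satisfies}\quad E[\Gamma(Z)]\le2r+4r=6r.$$

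Call a possible value $z$ of $Z$ *typical* if $\Gamma(z)\le6r/\epsilon$. Then $Z$ is typical with probability at least $1-\epsilon$.

A typical $z$ satisfies $|z_x-\alpha a_x|\le\epsilon a_x$, and so $z_x\le a_x$. Using $\mathrm{kl}(s,\alpha)\le(s-\alpha)^2/(\alpha(1-\alpha))$, the probability that $n$ draws from a list with counts $a$ have counts $z$ is

$$\frac{\prod_x\binom{a_x}{z_x}}{\binom mn}\ge(N+1)^{-r}\exp\Big(-\sum_xa_x\,\mathrm{kl}(z_x/a_x,\alpha)\Big)\ge(N+1)^{-r}e^{-12r/\epsilon^2}.$$

Now condition on the first $m$ draws from $b$ having counts $a$, and use (12). For every typical $z$, the first $n$ draws from $b$ have counts $z$ with probability at least $1/\Lambda$, where

$$\log\Lambda=NI(u/N)+Cr(\log N+\epsilon^{-2}).$$

*Step 3: change of instance.* Take $K_0=\lfloor t/N\rfloor+1$ games of size $N$. If $N$ does not divide $t$, add one game with $t-(K_0-1)N$ tickets of value $1$. There are $t+N$ tickets in all.

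Fix a policy. Under $P_0$, all $K_0$ games carry the list $b$. Under $P_i$, game $i$ carries the given list instead. In that instance $\mu^*(t)\ge\lambda$.

The event $A_i=\{n_i(t)\le n\}$ depends on game $i$ only through its first $n$ tickets. Given their counts, the order of these tickets is uniform under both laws. Step 2 therefore gives

$$P_i(A_i)\le\epsilon+\Lambda P_0(A_i).$$

Only $N$ tickets remain after round $t$, so at most $N$ games are unfinished. Since $n<N$, we have $\sum_iP_0(A_i)\le N$. Some $i$ thus has $P_0(A_i)\le N/K_0\le N^2/t$.

For $C_2$ large enough, (11) gives $\Lambda N^2/t\le\epsilon$. Then $P_i(A_i)\le2\epsilon$, and $E_i[n_i(t)]\ge(1-2\epsilon)n\ge(1-4\epsilon)u$. ∎

The near exhaustion of the stock in this construction is not essential. Add any further games with means below $\lambda$, and suppose the policy plays them at most $d$ times in expectation under $P_0$. Then $\sum_iP_0(A_i)\le N+d$, and the same lower bound holds for this policy with $t/(1+d)$ in place of $t$ in (11).

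**Corollary 2.** *Let $t\to\infty$, with $\nu$, $N$ and $\lambda$ allowed to vary, and let $n^\star=n^\star(\log t)$. Suppose that $\mu$ stays away from $1$, that $r\log N=o(\log t)$, and that $n^\star\nu_{\min}/r\to\infty$. Then*

$$V(\nu,N,\lambda,t)=(1+o(1))\,n^\star,$$

*and JS-UCB attains this value.*

So knowing the list, the level and the horizon brings no first-order advantage.

**Proof.** The upper bound is Theorem 1(b) with $L=\log t$. For the lower bound, fix $\epsilon$ and take $u=(1-\epsilon)n^\star$. By (2), $NI(u/N)\le(1-\epsilon)\log t$, so (11) eventually holds. Theorem 2 gives $\liminf V/n^\star\ge(1-4\epsilon)(1-\epsilon)$. Let $\epsilon\to0$. ∎

### 5.2. Synthetic problems

We evaluate the bounds in closed form on three problems with binary tickets. Each satisfies the conditions of Corollary 2, and $a>0$ is fixed.

1. *Small gap.* Let $\mu=1/2$, $N\sim\log^2t$ and $N\Delta^2=a\log t$. By (4), $NI(p)/\log t\to2ap/(1-p)$.
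2. *No winning ticket.* Let $\mu=0$, $N\sim\log^2t$ and $N\lambda=a\log t$. By (4), $NI(p)/\log t\to-a\log(1-p)$.
3. *Small games.* Let $\mu<\lambda<1$ be fixed, with $N\to\infty$ and $N=o(\log t)$. Since $I(p)\le\log2$ whenever it is finite, eventually $n^\star=N(1-\lambda)/(1-\mu)$.

| Problem | Bound (1) | $\min\{N,\log t/\mathcal K_{\inf}\}$ | Optimal value |
|---|---|---|---|
| Small gap | $8/(8+a)$ | $\min\{1,1/(2a)\}$ | $1/(1+2a)$ |
| No winning ticket | $1$ | $\min\{1,1/a\}$ | $1-e^{-1/a}$ |
| Small games | $1$ | $1$ | $(1-\lambda)/(1-\mu)$ |

*Table 1: Limits of the bounds, divided by $N$.*

In every row, the optimal value is strictly below both other entries. The first row shows that the constant $1/2$ of Corollary 1 cannot be lowered, for any value of $a$.

The second row rules out a natural guess. Replacing $\Delta^2/8$ in (1) by $\mathrm{kl}(\mu,\lambda)$ would give the fraction $1/(1+a)$. This is smaller than $1-e^{-1/a}$, so no policy satisfies that bound.

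In the third row, the gain is the factor $(1-\mu)/(1-\lambda)$, which can be arbitrarily large.

## 6. Conclusion

The best guarantee on the number of plays of a suboptimal scratch game is $(1+o(1))\,n^\star(\log t)$ in the regime of Corollary 2. One policy attains it, and that policy also improves on the bound (1) at every finite time.

The upper bound holds for all lists with values in $[0,1]$. The lower bound has two limits. It concerns guarantees that, like (1), hold whatever the other games are, so it does not claim optimality on each instance with few games. It also requires $r\log N=o(\log t)$, which leaves open inventories that are a power of $t$ with polynomially small gaps. We have not optimized the remainder term or the cost of computing the index.
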